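# On the number of iterations and the memory needed to estimate a gradient line of a density

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-shift algorithm follows a gradient line of a density by reading the sample once per iteration while storing only a few numbers. We determine, up to logarithmic factors, how accurately any algorithm with $p$ passes over $n$ observations and $M$ bits of memory can estimate the position at time 1 of the gradient line issued from a given non-critical point. Over a large enough Hölder class of densities on $\mathbb R^d$, with $d\ge2$ and smoothness $2\le s\le d+2$, and for $M$ at least polylogarithmic in $n$, the minimax error is
$$\max\Big\{n^{-\frac{s-1}{2s+d-1}},\ (npM)^{-\frac{s-1}{2s+d-1+\theta}}\Big\},\qquad \theta=\min\Big\{\frac1s,\ \Big(1-\frac{(d-1)(s-1)}{2s+d-1}\Big)_+\Big\}.$$
For $s=3$, the optimal statistical rate requires $pM$ to grow polynomially in $n$ when $d\le6$, while one pass and polylogarithmic memory suffice when $d\ge7$. The lower bound holds for all $s\ge2$, and extends to the assignment of a point to its cluster.

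**Keywords:** mean-shift, gradient lines, minimax rates, memory constraints, nonparametric clustering.

## 1. Introduction

In the approach to clustering of Fukunaga and Hostetler (1975), a point $x_0$ is assigned to the mode of the density $f$ at which its gradient line ends. That line is the solution of
$$x'(t)=\nabla f(x(t)),\qquad x(0)=x_0. \tag{1}$$
Given a sample $X_1,\dots,X_n$ from $f$, their mean-shift algorithm forms a kernel estimate $\hat f$ with bandwidth $h$ and iterates
$$\hat x_{k+1}=\hat x_k+a\,\frac{\nabla\hat f(\hat x_k)}{\hat f(\hat x_k)}, \tag{2}$$
usually with $a$ of order $h^2$ (Cheng, 1995). Dividing by the density changes the speed at which a gradient line is traveled, but not its shape.

Arias-Castro, Mason and Pelletier (2016) prove that (2) is consistent. For a $C^3$ density and a line ending at a nondegenerate mode, their error bound is $C(a+h^2)^\delta$ for some $\delta<1/2$. Other hill-climbing schemes are treated by Arias-Castro and Qiao (2022), and cluster boundaries by Chen et al. (2017). Arias-Castro and Qiao (2026) show that, over a bounded time interval, the gradient line of $\hat f$ has fluctuations of order $(nh^{d+1})^{-1/2}$; see also Cheng et al. (2004) and Koltchinskii et al. (2007). This is smaller than the pointwise noise in $\nabla\hat f$, because errors average out along the line. For a density of smoothness $s$, balancing it against the bias $h^{s-1}$ gives the rate
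$$n^{-(s-1)/D},\qquad D:=2s+d-1. \tag{3}$$

Each iteration of (2) needs almost no storage but reads the whole sample, and about $1/a$ iterations are needed per unit of time. Arias-Castro et al. (2016, Sec 3) point out the resulting conflict between accuracy and computation. Many accelerations have been proposed (Carreira-Perpiñán, 2015, Sec 2.7), but we know of no result saying whether the conflict comes from the scheme (2) or from the problem itself.

We answer this question for the estimation of $x(1)$ by arbitrary algorithms with $p$ passes and $M$ bits of memory. For $d\ge 2$ and $2\le s\le d+2$, and with at least polylogarithmic memory, we give upper and lower bounds that agree up to logarithmic factors. They depend on $p$ and $M$ only through $pM$, and involve the exponent
$$\theta:=\min\{1/s,\ (1-\beta)_+\},\qquad \beta:=(d-1)(s-1)/D. \tag{4}$$

Informally, the two terms in (4) arise as follows. To reach the rate (3), an algorithm has to use the observations that fall within distance $h$ of the line, so it has to recognize them when they arrive. One way is to store the line to accuracy $h$, which takes $h^{-1/s}$ polynomial pieces. Another is to hold an observation in memory and spend the next ones on locating the line again. At distance $\ell$ from a known point of the line, this costs about $(\ell/h)^{D/(s-1)}/\ell$ observations, while useful observations arrive on that stretch once every $1/(\ell h^{d-1})$. The second method is therefore affordable when $\ell\le h^{1-\beta}$. In high dimension useful observations are so rare that almost nothing needs to be stored. Our lower bound shows that no algorithm improves on the better of these two methods.

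We state the two bounds in Section 2 and draw consequences for mean shift and clustering in Section 3. Section 4 contains the proofs.

## 2. Main results

Throughout, $d\ge2$, $s\ge2$ and $x_0=0$. Let $\underline s=\lceil s\rceil-1$. We write $\|f\|_s\le L$ when the partial derivatives of $f$ of order at most $\underline s$ are bounded by $L$, and those of order $\underline s$ are $(s-\underline s)$-Hölder with constant $L$. For $L,v>0$, let $\mathcal F$ be the class of densities on $\mathbb R^d$ such that
$$\|f\|_s\le L\qquad\text{and}\qquad\|\nabla f(x_0)\|\ge v.$$

A *$(p,M)$-algorithm* has a state in $\{0,1\}^M$ and reads the iid sample $X_1,\dots,X_n$, in this order, $p$ times. It has free access to a random seed independent of the sample. On reading $X_i$ during pass $k$, it replaces its state by a measurable function of that state, $X_i$, $i$, $k$ and the seed. Its output is a function of the final state and the seed. Running time is not restricted. Define
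$$R(n,p,M)=\inf_{\hat x}\ \sup_{f\in\mathcal F}\ \mathbb E\,\|\hat x-x(1)\|,$$
where the infimum is over the outputs of $(p,M)$-algorithms, and put
$$\varepsilon_n(m)=\max\big\{n^{-(s-1)/D},\ (nm)^{-(s-1)/(D+\theta)}\big\}. \tag{5}$$

**Theorem 1 (Lower bound)** *Let $d\ge2$ and $s\ge2$. There are $L_0,v_0>0$, depending only on $(d,s)$, such that if $L\ge L_0$ and $v\le v_0$, then for $n$ large enough and all $p,M\ge1$,*
$$R(n,p,M)\ge(\log n)^{-3}\,\varepsilon_n(pM).$$

The first term of (5) bounds the risk of every estimator. It follows from a standard two-point argument, and bounds of that kind are known for noisy vector fields (Sakhanenko, 2010). The new part is the second term. Trade-offs between samples and memory are known for parity learning (Raz, 2018), correlation detection (Dagan and Shamir, 2018) and uniformity testing (Diakonikolas et al., 2019). As in the last of these works, our hard densities hide a weak signal behind many unknown signs. Here, however, the data reveal each sign long before they reveal the signal. We make each sign a parity that a short block of data does not reveal, and realize that parity through the geometry of the flow. We then pass from memory to communication, in the manner of Alon et al. (1999), and apply an inequality of Hadar et al. (2019).

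**Theorem 2 (Upper bound)** *Let $d\ge2$, $2\le s\le d+2$ and $L,v>0$. There is a constant $C$ such that for $n$ large enough, all $p\ge1$ and all $M\ge(\log n)^{10}$,*
$$R(n,p,M)\le(\log n)^{C}\,\varepsilon_n(pM).$$

The algorithm is a stochastic gradient ascent with a wide kernel, as in the recursive mode estimator of Tsybakov (1990), with corrections from narrower kernels. Telescoping over scales is borrowed from multilevel Monte Carlo (Giles, 2008), and the simultaneous treatment of several segments from parallel-in-time integration (Lions et al., 2001). The step that appears to be new is the recursive location of the line on demand, which produces the term $1-\beta$ in (4).

The two theorems together give the following.

**Corollary 1** *Under the conditions of both theorems, $R(n,p,M)$ equals $\varepsilon_n(pM)$ up to powers of $\log n$. Up to such factors, the rate (3) is attainable if and only if $pM\ge n^{\theta/D}$. It is attainable with one pass and polylogarithmic memory if and only if $(d-3)(s-2)\ge4$.*

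The last condition is a rewriting of $\beta\ge1$. We have not optimized the logarithmic factors, and we do not claim that the algorithm is practical. We also do not prove that Theorem 1 is sharp when $s>d+2$.

## 3. Consequences for mean shift and clustering

Take $s=3$, which corresponds to the three bounded derivatives assumed by Arias-Castro et al. (2016). Corollary 1 then applies in every dimension $d\ge 2$ and gives the following, with logarithms omitted.

| $d$ | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|
| Unconstrained rate | $n^{-2/7}$ | $n^{-1/4}$ | $n^{-2/9}$ | $n^{-1/5}$ | $n^{-2/11}$ | $n^{-2/(d+5)}$ |
| Rate with one pass and polylogarithmic memory | $n^{-3/11}$ | $n^{-6/25}$ | $n^{-3/14}$ | $n^{-10/51}$ | $n^{-11/61}$ | $n^{-2/(d+5)}$ |
| $pM$ needed for the unconstrained rate | $n^{1/21}$ | $n^{1/24}$ | $n^{1/27}$ | $n^{1/50}$ | $n^{1/121}$ | $1$ |

With $a=h^2$ and $h=n^{-1/(d+5)}$, the scheme (2) makes about $n^{2/(d+5)}$ passes per unit of time. The table shows that far fewer are enough. It also shows that, for $d\le6$, every rate-optimal method with polylogarithmic memory needs polynomially many passes, whatever its step sizes, discretization order or bandwidths.

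The error in Theorem 1 is transversal to the line, so it does not come from the parametrization in (1). It can move the line into the attraction basin of another mode.

**Theorem 3 (Cluster assignment)** *Under the conditions of Theorem 1, there are two points $m_{+1},m_{-1}$ with the following property. For $n$ large enough and any $(p,M)$-algorithm with output in $\{-1,+1\}$, there are a sign $\sigma$ and a density $f\in\mathcal F$, with nondegenerate modes at both points, such that:*

- *the ball centered at $x_0$ of radius $(\log n)^{-3}\varepsilon_n(pM)$ lies in the attraction basin of $m_\sigma$;*
- *the algorithm outputs $\sigma$ with probability at most $2/3$.*

For the densities in the proof, $\sigma$ can be read from $x(1)$. When $s\le d+2$ and $pM$ is polynomially smaller than $n^{\theta/D}$, Theorem 2 therefore shows that the same sample determines the cluster, given more memory. We do not claim a matching upper bound for cluster assignment in general, which would require following the line past saddle points.

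## 4. Proofs

Section 4.1 collects some tools. Theorems 1 and 3 are proved in Section 4.2. Section 4.3 constructs a routine that follows a short segment of a line, and Section 4.4 uses it to prove Theorem 2.

Below, $n$ is large, and $c,C$ are positive constants that depend only on $(d,s,L,v)$ and may change from line to line. In Section 4.2 they depend only on $(d,s)$. We write $B(x,r)$ for the closed ball.

### 4.1 Preliminary results

Let $\kappa\ge1$ bound $f$, $\|\nabla f\|$ and the Lipschitz constant of $\nabla f$ over $\mathcal F$. Let $\varphi_t$ be the flow of $\nabla f$. By Gronwall's lemma, $\varphi_t$ is $e^{\kappa t}$-Lipschitz and $\|\nabla f(\varphi_t(x))\|\ge e^{-\kappa t}\|\nabla f(x)\|$. In particular $\|\nabla f(x(t))\|\ge2v_1$ on $[0,1]$, where $v_1:=ve^{-\kappa}/2$. Since $f$ is $\kappa$-Lipschitz and increases along the flow at rate $\|\nabla f\|^2$,
$$\|\varphi_t(x)-\varphi_{t'}(x)\|\ge c\,|t-t'|\qquad\text{if }\|\nabla f(x)\|\ge v_1\text{ and }t,t'\in[0,1]. \tag{6}$$

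Fix a smooth kernel $\Phi$ supported in the unit ball, with integral 1 and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $\Phi_h=h^{-d}\Phi(\cdot/h)$. Taylor's formula gives
$$\|\nabla\Phi_h*f-\nabla f\|_\infty\le Ch^{s-1},\qquad \operatorname{Lip}(\nabla\Phi_h*f-\nabla f)\le Ch^{s-2}. \tag{7}$$

We use Bernstein's inequality in the following form.

**Lemma 1** *Let $(W_i)$ be a finite adapted sequence in $\mathbb R^d$ with $\|W_i\|\le a_i\Pi_i$. Suppose that, given the past, $\Pi_i$ is a mixture of Poisson variables with parameters at most 1, and has mean at most $\mu_i$. Suppose that the constants $a_i,\mu_i$ satisfy $\max_ia_i^2\le V$ and $\sum_ia_i^2\mu_i\le V$. Then $S_k=\sum_{i\le k}(W_i-\mathbb E[W_i\mid\text{past}])$ satisfies $\mathbb E\|S_k\|^2\le2V$ and*
$$\mathbb P\big(\max_k\|S_k\|>4x\sqrt{dV}\big)\le2d\,e^{-x},\qquad x\ge1.$$

**Proof** Given the past, $\mathbb E\,\Pi_i^m\le m!\,\mu_i$ for $m\ge1$. The case $m=2$ gives the first assertion. If $W$ is a coordinate of $W_i$ and $|\lambda|=1/(2\sqrt V)$, then conditionally
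$$\log\mathbb E\,e^{\lambda(W-\mathbb EW)}\le\mu_i\sum_{m\ge2}|\lambda a_i|^m\le2\lambda^2a_i^2\mu_i.$$
These bounds sum to at most $1/2$. Apply the maximal inequality for nonnegative supermartingales to each coordinate and each sign of $\lambda$. ■

The next result is inequality (10) in Hadar et al. (2019), a consequence of their Theorems 4 and 5. It builds on Liu et al. (2017). We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Lemma 2** *(Hadar et al., 2019) Let $(\xi_j,Z_j)$, $1\le j\le K$, be iid pairs of uniform signs with correlation $\rho$. Two parties holding $\xi$ and $Z$ run an interactive protocol with transcript $T$. Let $P^\rho$ be the law of $(\xi,T)$, and $P^0$ its law under the same protocol when the correlation is 0. Then $\mathrm{KL}(P^\rho\|P^0)\le\rho^2I(T;\xi,Z)$, the mutual information being computed under correlation $\rho$.*

In particular, this divergence is at most $\rho^2$ times the number of bits exchanged.

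### 4.2 Proof of Theorems 1 and 3

Write $x=(u,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, with $z$ absent when $d=2$. Let $m_\sigma=(4,\sigma,0)$ and $\varepsilon=3(\log n)^{-3}\varepsilon_n(pM)$. For $\sigma=\pm1$ we construct a random density in $\mathcal F$ such that:

(i) the $y$-coordinate of $x(1)$ satisfies $\sigma y\ge\varepsilon$, and $B(0,\varepsilon)$ lies in the basin of $m_\sigma$;

(ii) for any $(p,M)$-algorithm, the laws of the output under $\sigma=1$ and $\sigma=-1$ are within $1/3$ in total variation.

By (ii), any guess of $\sigma$ has average error probability at least $1/3$. Both theorems then follow from (i).

**The base density.** On $[-1,5]\times[-2,2]^{d-1}$, let
$$g=A_1(u)+A_2(u)\big[C-(y^2-1)^2-\|z\|^2\big],$$
with $C$ large enough that the bracket is positive. Here $A_1$ is smooth and positive, equals $2+u$ for $u\le2$, and satisfies $A_1'>0$ on $[-1,4)$, $A_1'(4)=0$ and $A_1''(4)<0$. The function $A_2$ is smooth and nondecreasing, equal to 0 for $u\le2$ and to 1 for $u\ge3$. Extend $g$ to a smooth, nonnegative, compactly supported function that is even in $y$. Normalize it to a density $f_0=c_0g$, where $c_0<1$.

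The points $m_{\pm1}$ are nondegenerate modes of $f_0$. A flow line through a point with $-1<u\le2$, $0<\sigma y<1$ and $\|z\|<1$ ends at $m_\sigma$. We perturb $f_0$ only where $c_0/4\le u\le c_0/2$, and take $v_0=c_0$.

Let $\psi\ge0$ be smooth, supported in $(0,1)$, symmetric about $1/2$, with integral 1. Let $\chi$ be a smooth even cutoff, equal to 1 on $[-1/2,1/2]$ and supported in $(-1,1)$. For a vector argument, $\chi$ denotes the product over the coordinates.

**The case $pM\ge n^{\theta/D}$.** Here $\varepsilon_n(pM)=h^{s-1}$ with $h=n^{-1/D}$. Add to $f_0$ the function
$$\sigma c_1h^{s-1}\,y\,\psi(4u/c_0-1)\,\chi(y/h)\,\chi(z/h).$$
It has integral 0 and bounded Hölder norm. The divergence between the two laws of the sample is at most $Cc_1^2nh^D=Cc_1^2$, so (ii) holds for a small constant $c_1$. Lines that start in $B(0,h/8)$ are displaced in the $y$ direction by $\sigma$ times a quantity of order $c_1h^{s-1}$, which gives (i).

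From now on $pM<n^{\theta/D}$. Then $\theta>0$, and so $\theta\le1/s$ and $\theta\le1-\beta$.

**The perturbation.** Let $r$ be the smallest multiple of 4 that exceeds $5\log n$. With a constant $C_1\ge1$ to be chosen, define
$$h=(npMr^3)^{-1/(D+\theta)},\qquad \lambda=C_1h^\theta,\qquad b=(h/\lambda)^{1/(s-1)}.$$
Then $h\ge n^{-1/D}/r$, $h\le\lambda^2$ and $4rh\le b\le\lambda$. Define two profiles,
$$\begin{aligned}
k(u,y,z)&=(h/\lambda)\,y\,\psi(u/\lambda)\,\chi(y/b)\,\chi(z/b),\\
w(u,y,z)&=h^s\sin\big(\tfrac{\pi y}{2h}\big)\,\psi(u/\lambda)\,\chi\big(\tfrac{y}{4rh}\big)\,\chi(z/h).
\end{aligned}$$
They have amplitudes $O(b^s)$ and $O(h^s)$, and vary on scales at least $b$ and $h$ respectively. Hence their Hölder norms are bounded.

Inside $\{c_0/4\le u\le c_0/2\}$, place $K=\lfloor c_0/(4(2r+1)\lambda)\rfloor$ consecutive *stations*, each made of $2r+1$ consecutive slabs of width $\lambda$. Draw independent uniform signs $\omega_{ji}$, $j\le K$, $i\le r$, which we call *keys*, and let $\xi_j=\prod_i\omega_{ji}$. In station $j$, add to $f_0$ the following functions, translated in $u$:

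- $c_0\omega_{ji}k$ in slab $i$, and $-c_0\omega_{ji}k$ in slab $2r+2-i$, for $i\le r$;
- $c_0\sigma\xi_jw$ in the middle slab.

These perturbations are small, odd in $y$, and have disjoint supports. The result $f$ is thus a density, and belongs to $\mathcal F$ if $L_0$ is large enough.

**Claim.** *Property (i) holds for all values of the keys.* In the stations $\partial_uf=c_0(1+o(1))$, so we may parametrize lines by $u$. Where $|y|\le2rh$ and $\|z\|\le h/2$, all cutoffs equal 1 and $z$ is constant. In a slab carrying $c_0\omega k$, with $u$ measured from its left end,
$$\frac{dy}{du}=\frac{\omega(h/\lambda)\,\psi(u/\lambda)}{1+\omega(h/\lambda^2)\,y\,\psi'(u/\lambda)}. \tag{8}$$
The first $r$ slabs of station $j$ therefore send $y\in[-h,h]$ to
$$\Theta_j(y)=y+h\textstyle\sum_i\omega_{ji}+O(r^2h^2),\qquad\text{with }\Theta_j'=1+O(rh).$$
By the symmetry of $\psi$, if $y(u)$ solves (8), then $y(\lambda-u)$ solves it with $-\omega$ in place of $\omega$. So the last $r$ slabs apply exactly $\Theta_j^{-1}$.

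In the middle slab, write $y=h\sum_i\omega_{ji}+\tilde y$. As $r$ is a multiple of 4, we have $\cos(\pi y/2h)=\xi_j\cos(\pi\tilde y/2h)$. The parity cancels, leaving
$$\frac{d\tilde y}{du}=(1+o(1))\,\sigma\,\frac\pi2\,h^{s-1}\,\psi(u/\lambda)\cos\Big(\frac{\pi\tilde y}{2h}\Big).$$
Thus, if a line enters a station with $|y|\le h/4$, the station increases $\sigma y$ by an amount between $c\lambda h^{s-1}$ and $C\lambda h^{s-1}$. The total over $K$ stations is of order $h^{s-1}/r=o(h)$, so the entry condition persists for all lines that start in $B(0,h/8)$.

Since $h^{s-1}/r\ge r^{-5/2}\varepsilon_n(pM)$, every line from $B(0,\varepsilon)$ leaves the last station with $\sigma y\ge\varepsilon$, and then ends at $m_\sigma$. At time 1 the line from $0$ has $c_0/2<u<2$, where $y$ is constant. The claim follows.

**A representation of the sample.** Split an observation into $X^\circ=(u,|y|,z)$ and the sign of $y$. The law of $X^\circ$ does not depend on $(\sigma,\omega)$. Given $X^\circ$, the mean of the sign is:

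- $\omega_{ji}$ times a known number of size $O(b^s)$, on a set of probability $O(\lambda b^{d-1})$ attached to key $(j,i)$;
- $\sigma\xi_j$ times a known number of size $O(h^s)$, on a set of probability $O(r\lambda h^{d-1})$ in the middle slab of station $j$;
- zero elsewhere.

We call the signs of the first two kinds *key signs* and *weak signs*.

Cut the sample into blocks of $\lceil1/(\lambda h^{d-1})\rceil$ consecutive observations, the last block possibly shorter. Note that $(b/h)^{d-1}\ge r$. By Chernoff's bound, with probability at least $1-n^2e^{-r}$, every block contains at most $C(b/h)^{d-1}$ key signs for each key, and at most $Cr$ weak signs for each station. Condition on values of the $X_i^\circ$ with this property, and on the seed.

Consider the key signs for one key in one block. The divergence between their laws $P_{+1}$ and $P_{-1}$, under the two values of the key, is at most
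$$C(b/h)^{d-1}b^{2s}=C\big(h^{1-\beta}/\lambda\big)^{D/(s-1)}\le C/C_1.$$
Fix $C_1$ so large that these laws are within $1/2$ in total variation. Then $P_{\pm1}=\frac12\bar P+\frac12\tilde P_{\pm1}$ for some laws $\bar P,\tilde P_{+1},\tilde P_{-1}$. We may therefore generate the signs by tossing a fair coin which, on heads, *erases* the key in that block, meaning that the signs are drawn from $\bar P$. With probability at least $1-n^22^{-r}$, every station has an erased key in every block. Condition on coins with this property as well. The variables on which we have conditioned are independent of $(\sigma,\omega)$, and the excluded values have probability $o(1)$.

Next consider the weak signs of station $j$ in block $l$. Let $P'_{\pm1}$ be their law when $\sigma\xi_j=\pm1$. The ratio $P'_{+1}/P'_{-1}$ is $1+O(rh^s)$. So for $\rho=Crh^s$ with $C$ large, the two measures
$$\tfrac12(P'_{+1}+P'_{-1})\pm\tfrac1{2\rho}(P'_{+1}-P'_{-1})$$
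are probability distributions. We may generate the weak signs by drawing a single sign $Z_{lj}$ with mean $\sigma\rho\xi_j$ and then sampling from the corresponding measure. (This device is used in differential privacy; see Kairouz et al., 2015.)

Let $Z_l=(Z_{lj})_{j\le K}$. Let $V_l$ consist of the signs in block $l$ that are not weak, together with the auxiliary randomness that generates the weak signs from $Z_l$. Let $V=(\omega,V_1,V_2,\dots)$. This representation has three properties.

1. Block $l$ is a function of $(V_l,Z_l)$, and the law of $V$ does not depend on $\sigma$.
2. Given $V$, the $Z_l$ are independent, with the product law $Q_\sigma(\cdot\mid\xi)$ whose means are $\sigma\rho\xi_j$.
3. Each $V_l$, taken alone, is independent of $\xi$, because every parity involves a key that is erased in block $l$.

We also allow $\sigma=0$, in which case the $Z_l$ have the uniform law $Q_0$.

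Let $T$ be the list of the states of the algorithm at all block boundaries in all passes, and let $\mathbf P_\sigma$ be the law of $(V,T)$.

**Claim.** *For $\sigma=\pm1$, $\mathrm{KL}(\mathbf P_\sigma\|\mathbf P_0)$ is at most $2pM\rho^2$ times the number of blocks.* Let $T_l$ list the $2p$ states in which the algorithm enters and leaves block $l$. Let $E_l=E_l(V_l,T_l)$ be the set of values of $Z_l$ for which the block maps each of these entry states to the corresponding exit state. Given $V$, the event that $T$ takes a specified feasible value is the product set $\prod_lE_l$. By properties 1 and 2,
$$\mathrm{KL}(\mathbf P_\sigma\|\mathbf P_0)=\sum_l\mathbb E_\sigma\log\frac{Q_\sigma(E_l\mid\xi)}{Q_0(E_l)}. \tag{9}$$

Fix $l$ and $\sigma$. Given $(\xi,V_l)$, the other blocks are independent of $Z_l$. They can thus be realized as a function of $(\xi,V_l,U)$, where $U$ is an independent uniform variable. By property 3, the pair $(V_l,U)$ is independent of $(\xi,Z_l)$. Condition on that pair.

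Now $T_l$ is the transcript of a deterministic protocol with $2pM$ bits. The party holding $\xi$ runs the algorithm on the other blocks and sends the entry states. The party holding $Z_l$ replies with the exit states. The likelihood ratio of $(\xi,T_l)$ between correlations $\sigma\rho$ and $0$ is exactly the ratio in (9). Lemma 2 bounds the $l$-th term by $2pM\rho^2$, which proves the claim.

There are at most $n\lambda h^{d-1}+1$ blocks, and $n\lambda h^{d-1}\ge1$ because $h\ge n^{-1/D}/r$. Hence
$$\mathrm{KL}(\mathbf P_\sigma\|\mathbf P_0)\le C\,npM\,r^2h^{D+\theta}=C/r.$$
The output is determined by $T$ and the seed. Pinsker's inequality and the triangle inequality now give (ii). ■

### 4.3 Following a short segment

From here on, $s\le d+2$. Let $\Lambda=\lceil\log n\rceil^3$ and $\Gamma=2D+6$.

Using the seed, cut the sample into consecutive *packets* with independent Poisson(1) sizes. The packets are independent Poisson processes with intensity $f$. We shall use at most $n/2$ of them. Except with probability $O(ne^{-\Lambda})$, these fit in the sample and contain at most $\Lambda$ points each. We may therefore analyze an unlimited sequence of packets, and count memory as if each had at most $\Lambda$ points.

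Stored points, sums and coefficients are rounded to multiples of $n^{-A}$, for a large constant $A$, and take $O(\log n)$ bits each. The distance tests below are applied to the rounded points. All kernels are $n^C$-Lipschitz and all sums have at most $n^C$ terms, so rounding adds only $O(n^{C-A})$ to the error bounds. We omit this term.

Call $(\ell,h,N)$ *admissible* if $0<h<1$, $N$ is a power of 2, and
$$1/n\le\ell\le\Lambda^{-\Gamma}h^\theta,\qquad h^{-D}\vee(\ell\vee h)^{-(D+1)}\le N\le n.$$
For such a triple, put
$$R=\ell\vee h,\qquad k=\lceil\log_2(1/h)\rceil,\qquad \epsilon=h^{s-1},\qquad \nu=\sqrt{\ell/(Nh^{d+1})}\le\sqrt\ell\,\epsilon.$$

**Lemma 3** *For admissible $(\ell,h,N)$, $z\in\mathbb R^d$ and $0\le t\le\ell$, there is a one-pass routine $\mathrm{Follow}(z,t;\ell,h,N)$ that reads at most $\Lambda N$ packets, uses at most $\Lambda^2$ bits, ignores all points outside $B(z,12\kappa kR)$, and returns a point $\hat z\in B(z,2\kappa R)$. If $\|\nabla f\|\ge v_1$ on $B(z,12\kappa kR)$, then*
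$$\mathbb P\big(\|\hat z-\varphi_t(z)\|>\Lambda^2(\ell\epsilon+\nu)\big)\le n^{3k}e^{-\Lambda}\le e^{-\Lambda/2}, \tag{10}$$
$$\|\mathbb E\hat z-\varphi_t(z)\|\le\Lambda^2\ell\epsilon. \tag{11}$$

**Proof** The routine is recursive, and we argue by induction on $k$. Let $h_j=2^jh$, and let $J\ge0$ be the smallest integer with $h_J\ge\ell$. There will be no recursive call when $J=0$, which covers the case $k=1$. Define
$$\Psi_j=\nabla\Phi_{h_j}-\nabla\Phi_{h_{j+1}}\quad(j<J),\qquad\Psi_J=\nabla\Phi_{h_J},\qquad g_j=\Psi_j*f.$$
By (7), $\sum_{j\le J}g_j$ is within $C\epsilon$ of $\nabla f$, and $g_J$ is $C$-Lipschitz. For $j<J$,
$$\|g_j\|_\infty\le Ch_j^{s-1},\qquad\operatorname{Lip}(g_j)\le Ch_j^{s-2}. \tag{12}$$
For $j<J$, let $(\ell_j,t_j,N_j)=2^{-j(d+1)}(\ell,t,N)$ and $w_j=\epsilon/h_j^{s-2}$. Then $N_j$ is an integer and $\epsilon\le w_j\le h$. The assumption $s\le d+2$ is used only to obtain
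$$\ell_jh_j^{s-1}\le\ell\epsilon,\qquad\text{that is,}\qquad\ell_jh_j\le\ell w_j. \tag{13}$$

The routine has four components, each of which reads fresh packets.

**The pilot.** If $J\ge1$, first estimate the derivatives of $f$ at $z$ of orders $1,\dots,\underline s$, using the kernel $\Phi_\ell$ and $N$ packets. Let $P$ be the resulting Taylor polynomial. We have $N\ge\ell^{-(2s+d)}$, so by Lemma 1 the derivatives of order $m$ have error at most $C\Lambda\ell^{s-m}$, except with probability $Ce^{-\Lambda}$. In that case
$$\|\nabla P-\nabla f\|\le C\Lambda\ell^{s-1}\quad\text{on }B(z,4\kappa\ell). \tag{14}$$

**Queries.** A query at scale $j<J$ asks for $\varphi_\tau(x)$ with accuracy $\eta\ge w_j$, where $x\in B(z,2\kappa\ell)$ and $\tau\le\ell_j$.

- If $\eta\ge\Lambda^2\ell_j\ell^{s-1}$, answer with the flow of $\nabla P$, stopped if it leaves $B(z,4\kappa\ell)$. This reads no data. Under (14) it has the required accuracy, by Gronwall's lemma.
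- Otherwise, answer with $\mathrm{Follow}(x,\tau;\ell_j,b,N')$, where
$$2\Lambda^2\ell_jb^{s-1}=\eta,\qquad N'\text{ is the power of 2 in }[\,b^{-D}/\ell_j,\ 2b^{-D}/\ell_j). \tag{15}$$

**Corrections.** For $j<J$, the correction $G_j(x)$ estimates $\int_0^{t_j}g_j(\varphi_\tau(x))\,d\tau$. It is the average of $N_j$ successive values of the following variable $W$.

Read and store a packet, called a *probe*. Draw $U$ uniformly in $[0,1)$, and let
$$\mathcal T=\{(m+U)h_j:m=0,1,\dots\}\cap[0,t_j).$$
For each point $X$ of the probe, run a bisection search. Start from the interval $[0,2^ih_j)$, where $i\ge0$ is the smallest integer with $2^ih_j\ge\ell_j$. To test an interval $[\tau,\tau+\eta)$, discard it if $\tau\ge t_j$. Otherwise query $\varphi_\tau(x)$ with accuracy $\eta$, and keep the interval if the answer is within $(\kappa+4)\eta$ of $X$. Halve the kept intervals and test the halves, down to length $h_j$.

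For each $\tau\in\mathcal T$ that lies in a kept interval of length $h_j$, query $\varphi_\tau(x)$ with accuracy $w_j$, and call the answer $Y_{X,\tau}$. Summing over these pairs, let
$$W=h_j\sum_{X,\tau}\Psi_j(Y_{X,\tau}-X).$$

**The ascent.** Let $\Delta=t/N$ and $z_0=z$. For $i=0,\dots,N-1$, read a packet $\mathcal P_i$ and set
$$z_{i+1}=z_i+\Delta\sum_{X\in\mathcal P_i}\Psi_J(z_i-X)+\sum_{j<J:\ N_j\text{ divides }i}G_j(z_i). \tag{16}$$
Return $z_N$. The routine aborts and returns $z$ if an iterate leaves $B(z,2\kappa R)$, if it would need more than $\Lambda N$ packets, or if a search keeps more than $C_2$ intervals of one length. The constant $C_2$ is fixed below.

**Claim.** *The recursive calls are admissible, with $2h\le b<\ell$ and $N'\le N/\Lambda^5$, and their error bound in (10) is at most $\eta$.* The inequality $b<\ell$ is the condition for making the call. Since $\eta\ge\epsilon$ and $\ell_j\le\Lambda^{-\Gamma}$, (15) gives $b\ge2h$. Using $2\le D/(s-1)\le D$, it also gives
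$$N'\le2h^{-D}(2\Lambda^2\ell_j)^{D/(s-1)}/\ell_j\le C\Lambda^{2D}\ell N\le N/\Lambda^5.$$
Admissibility follows, because $1/n\le1/N'\le\ell_j\le\Lambda^{-\Gamma}b^\theta$. The value of $\nu$ for the call is at most $\ell_jb^{s-1}$, so its error bound is at most $\eta$. This proves the claim.

A call thus has a smaller $k$ and no larger $R$, so its ball lies in $B(z,12\kappa kR)$ and the induction hypothesis applies to it. The first test of a search is at $\tau=0$ and is answered by the pilot. It discards every point outside $B(z,12\kappa R)$ at no cost in data. This gives the stated locality. Each level of the recursion stores one probe and $O(1)$ other numbers. As $k\le\log_2n$, the memory used is at most $C\Lambda(\log n)^2\le\Lambda^2$.

We now analyze an *ideal run*, in which a pilot violating (14) is replaced by the Taylor polynomial of $f$, an inaccurate answer to a query is replaced by the exact point, and the limit of $\Lambda N$ packets is not enforced. Recursive calls keep their own limits.

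In an ideal run, a kept interval $[\tau,\tau+\eta)$ satisfies
$$\|\varphi_\tau(x)-X\|\le(\kappa+5)\eta. \tag{17}$$
By (6), the number of kept intervals of each length is bounded by a constant, which we take as $C_2$. Conversely, if $\tau'<t_j$ and $\|\varphi_{\tau'}(x)-X\|\le3h_j$, then every interval of the search that contains $\tau'$ is kept.

**Claim.** *In an ideal run, conditionally on the past,*
$$\Big\|\mathbb EW-\int_0^{t_j}g_j(\varphi_\tau(x))\,d\tau\Big\|\le Ct_j\epsilon. \tag{18}$$
*Moreover $\|W\|\le Ch_j^{-d}\Pi$, where $\Pi$ is as in Lemma 1 and has mean at most $C\ell_jh_j^{d-1}$.* Queries read fresh packets, so the conditional law $\mathcal L_\tau$ of $Y_{X,\tau}$ does not depend on the probe or on earlier answers. For each pair $(X,\tau)$ with $\tau\in\mathcal T$ that is not queried, draw a fictitious $Y_{X,\tau}$ from $\mathcal L_\tau$. Such a pair has $\|\varphi_\tau(x)-X\|>3h_j$. Since $w_j\le h_j$ and $\Psi_j$ is supported in $B(0,2h_j)$, it contributes zero. We may therefore sum over all pairs, and Campbell's formula gives
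$$\mathbb EW=\int_0^{t_j}\!\!\int g_j(y)\,\mathcal L_\tau(dy)\,d\tau.$$
Now (18) follows from (12) and $h_j^{s-2}w_j=\epsilon$.

For the second assertion, let $\Pi$ count the points of the probe within $3h_j$ of $\{\varphi_\tau(x):\tau\in\mathcal T\}$. Given $U$, it is Poisson with parameter at most $1\wedge C|\mathcal T|h_j^d$, and $\mathbb E|\mathcal T|=t_j/h_j$. By (6), each of these points contributes $O(1)$ terms of size $O(h_j^{-d})$.

**Claim.** *An ideal run reads at most $\Lambda N$ packets, except with probability $n^2e^{-\Lambda}$.* Outside of recursive calls it reads at most $(J+2)N$ packets, of which at most $JN$ are probes. If $\theta=1/s$, then (13) gives
$$\Lambda^2\ell_j\ell^{s-1}\le\Lambda^2\ell^sw_j/h\le w_j,$$
so there are no recursive calls.

Otherwise $\theta=(1-\beta)_+$. Consider one probe at scale $j$. After the first test, the search uses accuracies $\eta\in[h_j,\ell_j)$. At accuracy $\eta$ there are at most $2\ell_j/\eta$ intervals to query. By (17), applied to the parent interval, each is queried only for points $X$ in a fixed ball of radius $C\eta$. Likewise, each $\tau\in\mathcal T$ is queried only for $X$ in a ball of radius $Ch_j$. The expected number of calls at accuracy $\eta$, including $\eta=w_j$, is thus at most $C\ell_j(\eta\vee h_j)^{d-1}$. Each call reads at most $\Lambda N'$ packets, so by (15) their expected cost is at most
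$$C\Lambda\Big[2\Lambda^2\,\frac{\ell_j(\eta\vee h_j)^\beta}{\eta}\Big]^{D/(s-1)}.$$
The fraction is at most $\ell(\eta\vee h_j)^{\beta-1}\le\ell h^{-\theta}\le\Lambda^{-\Gamma}$, where we use (13) when $\eta=w_j$. There are $O(\log n)$ values of $\eta$. So the calls caused by one probe read at most one packet in conditional expectation.

Unless the probe has more than $\Lambda$ points, which has probability at most $e^{-\Lambda}$, these calls read at most $\Lambda^3N'\le N/\Lambda$ packets. Apply Markov's inequality to the exponential of $\Lambda/N$ times the sum of the costs, each truncated at $N/\Lambda$, using $e^x\le1+2x$ on $[0,1]$. That sum exceeds $(2J+1)N$ with probability at most $e^{-\Lambda}$. As $3J+3\le\Lambda$, the claim follows.

**Accuracy.** Consider an ideal run, stopped if an iterate leaves $B(z,2\kappa R)$. Let $e^*$ be the largest value of $\|z_i-\varphi_{i\Delta}(z)\|$, up to and including the last iterate. Center each packet's contribution to (16) at its conditional mean, and let $S_i$ be the sum of the centered contributions to $z_i$.

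We compare the sum of the conditional means with $\int_0^{i\Delta}\nabla f(\varphi_\tau(z))\,d\tau$. There are four sources of error.

- Replacing $\nabla f$ by $\sum_jg_j$ costs $C\ell\epsilon$.
- The Euler sum for $g_J$ costs $C\ell(\Delta+e^*)$, and $\Delta\le\epsilon$.
- By (18), a correction made at step $m$ has conditional mean within $Ct_j(\epsilon+e^*)$ of the integral of $g_j(\varphi_\tau(z))$ over $[m\Delta,m\Delta+t_j]$. For each $j$, these intervals tile $[0,t]$.
- For each $j$, the last of these intervals may extend beyond $i\Delta$. By (12) and (13), this costs $C\ell\epsilon$.

Consequently,
$$\|z_i-\varphi_{i\Delta}(z)-S_i\|\le C(J+1)\,\ell\,(\epsilon+e^*). \tag{19}$$

We bound $S_i$ with Lemma 1. Each scale $j<J$ contributes at most $N$ terms $W/N_j$, for which $a=Ch_j/(Nh^{d+1})$ and $\mu=C\ell_jh_j^{d-1}$. Scale $J$ contributes at most $N$ terms, with $a=C\ell/(Nh_J^{d+1})$ and $\mu=Ch_J^d$. In both cases $a\le C\nu^2\le C\nu$ and $Na^2\mu\le C\nu^2$. We may thus take $V=C(J+1)\nu^2$.

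Since $C(J+1)\ell\le1/2$, (19) shows that, except with probability $2de^{-\Lambda}$,
$$e^*\le C(J+1)\ell\epsilon+C\Lambda\sqrt{J+1}\,\nu\le\Lambda^2(\ell\epsilon+\nu)\le\epsilon.$$
As $\epsilon\le h$, no iterate then leaves $B(z,2\kappa R)$.

Within its budget, the actual run makes at most $\Lambda N$ recursive calls. By induction, each is inaccurate with probability at most $n^{3(k-1)}e^{-\Lambda}$. Adding the other exceptional probabilities, we find that the actual and ideal runs coincide and satisfy the last display, except on an event of probability at most $n^{3k}e^{-\Lambda}$. This proves (10).

Finally, take expectations in (19) at the last iterate. The stopped martingale has mean zero. Outside the exceptional event, the right-hand side is at most $C(J+1)\ell\epsilon$. The output is bounded and the martingale has second moment at most $2V$, so by the Cauchy–Schwarz inequality the exceptional event contributes $O(\Lambda e^{-\Lambda/4})$. Since $\ell\epsilon\ge n^{-2}$, we obtain (11). ■

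### 4.4 Proof of Theorem 2

With a large constant $C_3$, let
$$h=\Lambda^{C_3}\varepsilon_n(pM)^{1/(s-1)},\qquad\epsilon=h^{s-1},\qquad K=\lceil\Lambda^\Gamma h^{-\theta}\rceil,\qquad\ell=1/K.$$
Let $N$ and $N_0$ be the smallest powers of 2 that are at least $h^{-D}$ and $\ell^{-(D+1)}$, respectively. Since $\theta\le1/2$ and $h\le n^{-c}$, we have $\Lambda^3\epsilon\le\Lambda^3h\le\ell$ and $KN_0\le N$.

We use two kinds of calls, both admissible. A *coarse* call is $\mathrm{Follow}(\cdot,\ell;\ell,\ell,N_0)$, whose error bound in (10) is at most $2\Lambda^2\ell^2$. A *fine* call is $\mathrm{Follow}(\cdot,\ell;\ell,h,N)$, whose error bound is at most $2\Lambda^2\sqrt\ell\,\epsilon$.

**The algorithm.** Cut $[0,1]$ into the segments $[i\ell,(i+1)\ell]$, $0\le i<K$. Deal the packets cyclically into $\Lambda^4$ substreams. Every call for segment $i$ reads only substream $i\bmod\Lambda^4$.

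Process the segments in order, in groups of $m=K\wedge\lfloor M/\Lambda^3\rfloor$, with $\lceil K/(mp)\rceil$ groups in each pass. The last group may be smaller. A group whose first index is $i_0$ receives an estimate $z_{i_0}$ of $x(i_0\ell)$ from the preceding group, starting with $z_0=x_0$. It sets $z_{i_0}^q=z_{i_0}$ for all $q$, and proceeds in rounds.

- In round 0, it obtains $z_{i+1}^0$ from $z_i^0$ by a coarse call, one segment after another.
- In round $q=1,\dots,\Lambda$, it runs fine calls from all the points $z_i^{q-1}$ simultaneously. With $\hat z_i^q$ denoting their outputs, it sets
$$z_{i+1}^q=z_i^q+\hat z_i^q-z_i^{q-1}. \tag{20}$$

The final estimates are $z_i=z_i^\Lambda$. The algorithm outputs the projection of $z_K$ onto $B(x_0,\kappa)$.

Within a pass, each coarse call and each later round is allotted its own predetermined stretch of the substreams. A group then uses at most $\Lambda^7N$ packets. A pass uses at most
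$$\Lambda^7N\Big(1+\frac K{mp}\Big)\le C\Lambda^{\Gamma+10}\Big(h^{-D}+\frac{h^{-D-\theta}}{pM}\Big)\le\frac n2$$
packets, if $C_3$ is large enough. The memory holds $m$ calls and $O(m)$ points, which takes at most $m\Lambda^3\le M$ bits.

**Independence of the calls.** The same packets are read by several calls and in several passes, so independence has to be checked. Say that a call for segment $i$ is *well placed* if it starts within $\Lambda^3\ell$ of $x(i\ell)$. By Lemma 3, such a call depends only on points in $B_i=B(x(i\ell),2\Lambda^3\ell)$, on which $\|\nabla f\|\ge v_1$. By (6), $B_i$ and $B_{i'}$ are disjoint when $|i-i'|\ge\Lambda^4$.

Attach to each call its own random numbers, and the points in $B_i$ of the packets allotted to it. Two calls for the same segment have disjoint stretches. Two calls for different segments have different substreams or disjoint balls. Since the packets are independent Poisson processes, the data attached to the calls are mutually independent.

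Order the calls by group, then round, then index, and stop at the first one that is not well placed. Up to that point, (10) and (11) hold for each call conditionally on the earlier ones.

**Accuracy.** Let $\zeta_i^q=\hat z_i^q-\varphi_\ell(z_i^{q-1})$, set to zero from the stopping point on. Its conditional mean has norm at most $\Lambda^2\ell\epsilon$. Its norm is at most $2\Lambda^2\sqrt\ell\,\epsilon$, except with probability $e^{-\Lambda/2}$, and is always bounded by a constant. Truncate, and apply Azuma's inequality and a union bound. Except with probability $e^{-c\Lambda}$, all coarse calls before the stopping point are accurate and
$$\Big\|\sum_{i\in I}\zeta_i^q\Big\|\le\Lambda^3\epsilon\qquad\text{for all }q\ge1\text{ and all intervals }I\subset\{0,\dots,K-1\}. \tag{21}$$
We work on this event.

The map $F(z)=\varphi_\ell(z)-z$ is $C_4\ell$-Lipschitz for some constant $C_4$, and (20) reads
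$$z_{i+1}^q=z_i^q+F(z_i^{q-1})+\zeta_i^q.$$
Within a group, let $e_i^q=\|z_i^q-\varphi_{(i-i_0)\ell}(z_{i_0})\|$. Then $e_i^0\le C\Lambda^2\ell$, and by (21),
$$e_i^q\le C_4\ell\sum_{i_0\le l<i}e_l^{q-1}+\Lambda^3\epsilon.$$
In the weighted maximum norm with weights $\exp(-2C_4(i-i_0)\ell)$, the sum on the right contracts by a factor $1/2$. Hence
$$\max_ie_i^q\le C\big(2^{-q}\Lambda^2\ell+\Lambda^3\epsilon\big). \tag{22}$$
In particular $\|z_i^\Lambda-z_i^{\Lambda-1}\|\le C\Lambda^3\epsilon$. The final estimates therefore satisfy, across all groups,
$$z_{i+1}=z_i+F(z_i)+\zeta_i^\Lambda+O(\ell\Lambda^3\epsilon).$$
The true line satisfies $x((i+1)\ell)=x(i\ell)+F(x(i\ell))$. Subtracting, summing, and applying (21) and the discrete Gronwall lemma, we get
$$\|z_i-x(i\ell)\|\le C\Lambda^3\epsilon. \tag{23}$$

The bounds (22) and (23) for a given point involve only the calls that precede its computation. They show that the next call always starts within $C\Lambda^2\ell+C\Lambda^3\epsilon<\Lambda^3\ell$ of the corresponding $x(i\ell)$. So every call is well placed, and (23) holds for $i=K$.

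The projection does not increase the error, and bounds it by $2\kappa$ on the exceptional events. The risk is therefore at most
$$C\Lambda^3h^{s-1}+Ce^{-c\Lambda}\le(\log n)^C\,\varepsilon_n(pM).\qquad\blacksquare$$
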